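# On the exact bit cost of depth in random convolutional networks with centered filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based bounds for the post-training quantization of ReLU convolutional neural networks (CNN) grow exponentially with the depth $L$, so they ask for a bit-width proportional to $L$. We show that, for one natural parametrization, typical networks really need such a bit-width, and we compute the constant. We consider bias-free, stride-one CNN with $c$ channels, $L^7\le c\le \exp(L^{1/4})$, whose filters are Gaussian, centered to have zero sum, and scaled to preserve the size of the signal. To reproduce the output feature map to a small fixed accuracy, every compression scheme needs asymptotically
$$\tfrac14\log_2\tfrac{\pi}{\pi-1}\cdot L\approx 0.138\,L$$
bits per weight, where $L\to\infty$ first and the accuracy then tends to zero. The lower bound allows arbitrary decoders, and it holds already for the mean squared error on random periodic images. Rounding with a bit-width that decreases linearly along the network attains it, uniformly over all images. If the filters are not centered, $O(\log c)$ bits per weight suffice.

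## 1 Introduction

Post-training quantization replaces the weights $\theta$ of a network $R_\theta$ by low-precision weights $\theta'$. For safety-critical uses one wants to control
$$\sup_{x\in\Omega}\|R_\theta(x)-R_{\theta'}(x)\|_\infty .\tag{1}$$
Houache, Aujol and Traonmilin (2025) bound (1) for bias-free CNN by a product of layer norms. Their bound improves greatly on earlier ones, but it remains exponential in the depth. They ask whether deep networks admit a practical bound, and they suggest that an average-case analysis could help.

There are several possible reasons for the exponential. The product of norms may be a poor estimate. Rounding may be a poor way to compress. The bad inputs, or the bad networks, may be rare. We exhibit a natural model in which removing all these sources of pessimism still leaves an exponential, and we find its exact base.

The model lies in the same class of bias-free ReLU CNN. We draw Gaussian filters, subtract from each filter its mean, and rescale so that the outputs have order one. This is the centering step of weight standardization, which is used in normalizer-free ResNets (Qiao et al., 2019; Brock et al., 2021). Throughout, the weights are random and untrained, the output is the last feature map, and $L^7\le c\le\exp(L^{1/4})$. Set
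$$\chi=\frac{\pi}{\pi-1},\qquad \lambda=\tfrac12\log_2\chi\approx0.276 .$$
Our contributions are the following.

**A lower bound for every compression scheme:** For each $\delta>0$ there is an accuracy, independent of $L$ and $c$, that no scheme reaches with fewer than $(\lambda/2-\delta)L$ bits per weight when $L$ is large. The scheme may reparametrize, prune, retrain or change the architecture, and it may use unlimited computation. The bound holds even for the mean squared error on random periodic images.

**A matching quantizer:** Rounding layer $\ell$ to $\lambda(L-\ell)+O(\log c)$ bits makes (1) smaller than any fixed constant, for images of any size. Plain rounding with this allocation is therefore optimal to leading order.

**The role of the parametrization:** With the same architecture and uncentered He filters, $O(\log c)$ bits per weight suffice. When $c$ is polynomial in $L$, centering thus changes the cost of a weight from $O(\log L)$ to $\Theta(L)$ bits.

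## 2 Related Works

Upper bounds on (1) in terms of norms were given by Gonon et al. (2023) and refined for CNN by Houache et al. (2025). Gonon et al. also show that exponential dependence on depth is unavoidable over a whole ball of parameters.

Lower bounds against arbitrary encodings follow from the VC dimension estimates of Bartlett et al. (2019) and the covering numbers of Ou and Bölcskei (2024). These give order $L$ bits per weight, but for specially constructed networks, built by bit extraction. We show that order $L$ bits are also needed for typical networks, with a sharp constant.

The growth of small perturbations in random networks is the subject of mean-field theory (Poole et al., 2016). The number $\pi/(\pi-1)$ is known there: it is the large-batch rate of gradient explosion under batch normalization (Yang et al., 2019). Li and Saad (2020) observed that negatively correlated weights make ReLU networks more sensitive to perturbations. Tarawneh (2026) relates noise amplification to the precision that trained networks need. Such calculations describe a given perturbation. They do not exclude a better encoding, for instance one in which errors of different layers cancel. Excluding this is the main content of our paper.

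For uncentered networks, Dirksen et al. (2025) show that the Lipschitz constant of a wide random network grows very slowly with depth. The preprint arXiv:2612.30696 studies the information cost of depth in random ReLU networks. The estimates from it that we know concern layers that contract angles, whereas centered layers expand small angles.

Our proof borrows two ideas. Reading weights from the kinks of a ReLU network is standard in model extraction (Rolnick and Kording, 2020; Carlini et al., 2020), where very precise evaluations are available. Here only constant precision is available, and only on most inputs. We also reveal Gaussian matrices one subspace at a time, as in Bolthausen (2014).

## 3 Preliminaries

For an array $v$, let $|v|$ be the root mean square of its entries, and let $\Pi v$ be $v$ minus the mean of its entries. We write $\sigma(t)=\max(t,0)$.

**Definition 3.1. Convolutional network.** Images have $n\times n$ pixels and $c_0$ channels, with entries in $[-1,1]$. They form the set $\Omega$. Each of the $L$ layers applies $c$ filters of size $p\times p$, with stride one, circular padding and no bias, followed by $\sigma$. The state after $\ell$ layers is $h_\ell(x)$, and $R_\theta=h_L$. We put
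$$m=p^2,\qquad d=mc_0,\qquad N=mc .$$
The number of weights is $P=cd+(L-1)cN$.

**Definition 3.2. Random parametrizations.** Let the $g_{\ell,i}$ be independent standard Gaussian vectors in $\mathbb R^N$. The $i$-th filter of layer $\ell$ is
$$w_{\ell,i}=\gamma N^{-1/2}\,\Pi g_{\ell,i},\quad \gamma=\sqrt{2\chi}\quad\text{(centered)},\qquad\text{or}\qquad w_{\ell,i}=\sqrt{2/N}\,g_{\ell,i}\quad\text{(He)}.$$
In the first layer, $N$ is replaced by $d$.

**Definition 3.3. Errors.** For a function $\Phi$ on $\Omega$, let
$$\mathrm{err}_\infty=\sup_{x\in\Omega}\|\Phi(x)-R_\theta(x)\|_\infty,\qquad \mathrm{err}_2=\big(\mathbb E_X|\Phi(X)-R_\theta(X)|^2\big)^{1/2}.$$
Here $X$ is uniform among the $p$-periodic images of $\Omega$, and $|\cdot|$ is taken over one period. Thus $\mathrm{err}_2\le\mathrm{err}_\infty$. For $p=1$, $\mathrm{err}_2$ is the error of a fully connected network on uniform inputs.

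**Definition 3.4. Compression scheme.** A $B$-bit scheme is a measurable map from $\theta$ to $\{0,1\}^B$, together with a measurable function $\Phi$ for each message. It is *layerwise* if the message is a concatenation of strings, the $\ell$-th of which depends only on layer $\ell$ and has $b_\ell$ bits per weight of that layer.

**The asymptotic regime.** We fix $p$ and $c_0$ with $d\ge3$. We assume that $p$ divides $n$ and that
$$L^7\le c\le \exp(L^{1/4}).\tag{2}$$
Limits are taken as $L\to\infty$, uniformly in $c$ and $n$.

**Theorem 3.5 (Previous bound, Houache et al., 2025).** *If the $\ell$-th layers of $\theta$ and $\theta'$ have $\ell^\infty$ operator norm at most $r_\ell$, then (1) is at most*
$$\big(d+(L-1)N\big)\Big(\max_\ell\prod_{k\ne\ell}r_k\Big)\|\theta-\theta'\|_\infty .$$

In both of our models $r_\ell$ has order $\sqrt c$ for $\ell\ge 2$. This bound therefore asks for about $\frac12L\log_2c$ bits per weight.

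## 4 Theoretical results

**Theorem 4.1 (Lower bound for every scheme).** *For every $\delta>0$ there are $\varepsilon_0>0$ and $L_0$, depending only on $\delta,p,c_0$, with the following property. Let $L\ge L_0$ and $c$ satisfy (2), and let $\theta$ have the centered parametrization. Suppose that a $B$-bit scheme achieves $\mathrm{err}_2\le\varepsilon_0$ with probability at least $1/2$. Then*
$$B\ge(\lambda/2-\delta)\,L\,P .$$
*If the scheme is layerwise, then $b_\ell\ge\lambda(L-\ell)-\delta L$ for every $\ell\ge\delta L$.*

Call a quantization rule *causal* if its $\ell$-th layer depends only on the first $\ell$ layers of $\theta$. Truncation and rounding to the nearest grid point are causal.

**Theorem 4.2 (Approximation bound).** *Assume (2) and the centered parametrization. Fix a causal rule $\theta\mapsto\theta'$ that changes each weight of layer $\ell$ by at most $\eta_\ell$, where*
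$$S:=c^2\sum_{\ell=1}^L\eta_\ell\,\chi^{(L-\ell)/2}\le1 .$$
*With probability $1-o(1)$, the quantity (1) is at most $S+2c^{-L}$. For the He parametrization the same holds with $\chi$ replaced by $1$.*

**Corollary 4.3 (Exact cost of depth).** *Assume (2) and the centered parametrization. Let $B^*(\varepsilon)$ be the least number of bits with which a scheme achieves error at most $\varepsilon$ with probability at least $1/2$. For either of the two errors,*
$$\lim_{\varepsilon\to0}\ \limsup_{L\to\infty}\ \Big|\frac{B^*(\varepsilon)}{LP}-\frac14\log_2\frac{\pi}{\pi-1}\Big|=0 .$$

*Proof.* Theorem 4.1 gives the lower bound. With probability $1-o(1)$, all weights lie in $[-c,c]$. Round layer $\ell$ with step $\varepsilon\chi^{-(L-\ell)/2}/(2Lc^2)$. This takes $\lambda(L-\ell)+O(\log c)$ bits per weight, and $\log c=o(L)$. Theorem 4.2 applies. ∎

The table gives the leading terms, in bits per weight, at small fixed accuracy.

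| Parametrization | Method | Sufficient | Necessary |
|---|---|---|---|
| centered or He | bound of Theorem 3.5 | $\frac12L\log_2c$ | |
| centered | layerwise, one common bit-width | $0.276\,L$ | $0.276\,L$ |
| centered | any scheme | $0.138\,L$ | $0.138\,L$ |
| He | rounding | $O(\log c)$ | |

**Remark 4.4 (The signal does not explode).** For a fixed periodic input, $|\Pi R_\theta(x)|=(1+o(1))|\Pi x|$ with high probability (Lemma A.2). The lower bound is thus not caused by large outputs. It comes from the expansion of small angles, by a factor $\sqrt\chi$ per layer.

**Remark 4.5 (Learning from queries).** The answers received by a deterministic learner form a message. Hence a learner that makes adaptive queries to $R_\theta$ must receive $(\lambda/2-\delta)LP$ bits to reach the accuracy of Theorem 4.1, although there are only $P$ weights.

**Outline of the proof of Theorem 4.1.** Suppose that the layers after $\ell$ are known. On a very short segment of inputs, the state $h_\ell$ is affine. We show that constant-precision values of $R_\theta$ at $L^2$ points of the segment determine the slope of $h_\ell$ to precision about $2^{-\lambda(L-\ell)}$, up to few directions (Proposition A.6). The later layers act as a magnifying glass, and different points of the segment magnify different directions. Across a kink of layer $\ell-1$, this slope jumps by a multiple of one column of layer $\ell$. Most columns are therefore determined to that precision, with no knowledge of the earlier layers. The chain rule for relative entropy then adds up the layers.

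## 5 Conclusion and Perspectives

For wide random CNN with centered filters, the exponential sensitivity to the weights cannot be removed by a sharper estimate, by a better encoding, or by averaging over periodic images. Its exact cost is $\frac14\log_2\frac\pi{\pi-1}$ bits per weight and per layer of depth. For He filters the cost per weight is at most logarithmic in the width.

Several questions remain open. We have not tried to optimize the width condition (2). Our lower bound uses all the output channels, and we do not know whether a classifier with few outputs has the same cost. Batch normalization has the same mean-field growth rate, but it is not covered by our theorems. Residual connections and trained weights are not covered either.

## A Proof of main results

Until Section A.6, the filters are centered and the images are $p$-periodic. A *state* is then an array $y(u,i)\in\mathbb R^N$, indexed by a position $u\in(\mathbb Z/p)^2$ and a channel $i$. Its *rows* are the vectors $y(u,\cdot)\in\mathbb R^c$. With the shifts $(S_uy)(v,i)=y(u+v,i)$, a layer is
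$$F(y)=\sigma(z),\qquad z(u,i)=\gamma N^{-1/2}\langle g_i,\Pi S_uy\rangle .$$
It commutes with shifts and is positively homogeneous. Each $z(u,i)$ has law $\mathcal N(0,\gamma^2|\Pi y|^2)$, and different channels are independent.

We write $\mathrm{corr}(y,y')$ for the cosine of the angle between $\Pi y$ and $\Pi y'$, and we set
$$\alpha=L^{-3},\qquad K=L^2 .$$
A set of entries is *balanced* if it contains between $(\frac12-\alpha)c$ and $(\frac12+\alpha)c$ channels at each position. Distances between states are measured with $|\cdot|$. Constants $C$ may depend on $p$, $c_0$ and the fixed parameters of a statement, but not on $L$ or $c$. The depth $L$ is always assumed large enough.

### A.1 Propagation of angles

For standard normal variables $\zeta,\zeta'$ with correlation $t$, the formula of Cho and Saul (2009) shows that $\gamma\sigma(\zeta)$ and $\gamma\sigma(\zeta')$ have variance one and covariance
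$$\rho(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)-1}{\pi-1}.$$
We have $\rho'(t)=\chi(1-\arccos(t)/\pi)$. So $\rho$ is increasing and strictly convex, with $\rho(0)=0$, $\rho(1)=1$, $\rho'(0)=\chi/2<1$ and $\rho'(1)=\chi$.

**Lemma A.1.** *Fix nonconstant states $y,y'$, and put $t=\mathrm{corr}(y,y')$. With probability at least $1-Ce^{-\alpha^2c/C}$:*

1. *$|\Pi F(y)|=(1\pm\alpha)|\Pi y|$, $\ |F(y)|\le2|\Pi y|$, and $|F(y)-F(y')|\le(1+\alpha)\sqrt\chi\,|y-y'|$;*
2. *$1-\mathrm{corr}(F(y),F(y'))=(1\pm\alpha)(1-\rho(t))$;*
3. *for each $u$, the empirical distribution function of $z(u,\cdot)/(\gamma|\Pi y|)$ is within $\alpha$ of the standard normal one.*

*Proof.* All the quadratic quantities below are averages over $c$ independent channels of products of subgaussian variables. Bernstein's inequality applies to them.

For (1), use the variance above and the inequality
$$(\sigma(z)-\sigma(z'))^2+(\sigma(-z)-\sigma(-z'))^2\le(z-z')^2 .$$
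By symmetry it gives
$$\mathbb E(\sigma(z)-\sigma(z'))^2\le\tfrac12\mathbb E(z-z')^2\le\chi|y-y'|^2 .\tag{3}$$

For (2), normalize $|\Pi y|=|\Pi y'|=1$, and let $\Delta=|\Pi y-\Pi y'|=\sqrt{2(1-t)}$. We may assume $\Delta>0$. The entries of $F(y)$ and of $(F(y')-F(y))/\Delta$ have bounded subgaussian norm. So their empirical first and second moments are within $\alpha'=\alpha/C$ of their expectations. For $Y=\Pi F(y)$ and $Y'=\Pi F(y')$, this gives
$$|Y-Y'|^2=2(1-\rho(t))+O(\alpha'\Delta^2),\qquad |Y'|^2-|Y|^2=O(\alpha'\Delta).$$
Moreover $1-\rho(t)$ is comparable to $\Delta^2$. Conclude with the identity $2|Y||Y'|(1-\cos)=|Y-Y'|^2-(|Y|-|Y'|)^2$, where $\cos$ is the cosine between $Y$ and $Y'$.

Statement (3) of the lemma is the Dvoretzky–Kiefer–Wolfowitz inequality. ∎

Call the orbits of a family of states *regular* if Lemma A.1 holds for every pair of their images at every layer.

**Lemma A.2.** *The orbits of at most $c^2$ fixed nonconstant states are regular with probability $1-o(c^{-2})$. On regular orbits of length at most $L$:*

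1. *$|\Pi y|$ changes by a factor $1+o(1)$;*
2. *if initially $1-\mathrm{corr}\ge c^{-10}$, then $|\mathrm{corr}|\le C\alpha$ after $k_0=\lceil C\log c\rceil$ layers, and at all later layers;*
3. *if initially $\chi^j(1-\mathrm{corr})\le1/c$, then $j$ layers multiply $1-\mathrm{corr}$ by $(1+o(1))\chi^j$.*

*Proof.* By (2), $\alpha^2c\ge c^{1/7}$, so a union bound applies. Statement 1 follows from $\alpha L\to0$.

By strict convexity, there is $a>0$ such that $1-\rho(t)\ge(1+a)(1-t)$ for $t\ge\frac12$, and $|\rho(t)|\le(1-a)|t|$ for $t\le\frac12$. Hence $1-t$ grows geometrically until $t\le\frac12$. From then on, $|t|$ contracts up to an error $2\alpha$ per layer. This proves statement 2.

For statement 3, use $\rho'(t)\le(1-\rho(t))/(1-t)\le\chi$, and note that the angles stay $O(c^{-1/2})=O(\alpha)$. ∎

### A.2 Two properties of one layer

For a linear map $M$, let $\mathrm{def}(M,\tau)$ be the least codimension of a subspace on which $|Mv|\ge\tau|v|$. Then
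$$\mathrm{def}(MM',\tau\tau')\le\mathrm{def}(M,\tau)+\mathrm{def}(M',\tau').$$
A perturbation of rank $k$ increases $\mathrm{def}$ by at most $k$.

**Lemma A.3 (A layer is nearly injective).** *Fix a state $y$, a balanced set $\mathcal A$, and $0<\tau\le1/N$. Let $\mathcal A'$ be the support of $F(y)$. Let $M:\mathbb R^{\mathcal A}\to\mathbb R^{\mathcal A'}$ be the corresponding submatrix of the convolution. Then*
$$\mathbb E\big[\mathrm{def}(M,\tau);\ \mathcal A'\text{ balanced}\big]\le2\alpha N+m+1+\frac{CN\log c}{\log(1/\tau)} .$$

*Proof.* Let $U$ be spanned by the constant state and the shifts of $y$. It is shift-invariant, and $\mathcal A'$ depends only on the projections of the $g_i$ on $U$. Replace these projections by independent copies, and omit $\Pi$. This changes the convolution matrix by a matrix of rank at most $m+1$. The new matrix is $\gamma N^{-1/2}\mathbf G$, where $\mathbf G$ has standard Gaussian filters independent of $\mathcal A'$.

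At each position, keep $\lceil(\frac12-\alpha)c\rceil$ channels of $\mathcal A$ and as many of $\mathcal A'$. This discards at most $2\alpha N$ columns and leaves a square submatrix $\mathbf G_0$ of order $\nu\le N$.

The determinant of $\mathbf G_0$ is a homogeneous polynomial of degree $\nu$ in the filter entries, with integer coefficients. It is not the zero polynomial. Indeed, if only the zero-offset entries of the filters are nonzero, it is a product of $m$ determinants of generic square matrices.

For a standard normal $g$ and any complex $a$, we have $\mathbb E\log|g-a|\ge-C$. So any nonzero polynomial $f$ in one variable satisfies
$$\mathbb E\log|f(g)|\ge\log|\text{leading coefficient of }f|-C\deg f .$$
Apply this to one variable after another. The degrees add up to $\nu$, and the last coefficient is a nonzero integer. Hence $\mathbb E\log|\det\mathbf G_0|\ge-C\nu$.

Since $\mathbb E\log^+\|\mathbf G_0\|\le C\log c$, the singular values $s_j$ of $\mathbf G_0$ satisfy $\mathbb E\sum_j\log^+(1/s_j)\le CN\log c$. This bounds the expected number of $s_j$ below $\sqrt\tau$, and $\sqrt\tau\ge\tau\sqrt N/\gamma$. ∎

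**Lemma A.4 (Inactive channels).** *Fix $\beta\in(0,1)$ and a constant $C'$. Let $r>0$ and $D\le C'L$. Let $y_1,\dots,y_K$ be states such that the $mK$ states $S_uy_j$ have pairwise $|\mathrm{corr}|\le C'\alpha$. Let $Z_j$ be the set of channels where $F(y_j)$ vanishes at every position. With probability $1-o(1)$:*

1. *Whenever the rows of states $v_1,\dots,v_K$ lie in a common subspace of dimension at most $D$, the sets $H_j=\{i:\max_u|v_j(u,i)|\ge r\}$ satisfy*
$$\#H_j\ge\beta c\ \Longrightarrow\ \#(H_j\cap Z_j)\ge\beta2^{-m-1}c$$
*for all but at most $K/10$ indices $j$.*
2. *For all $j$ and $u$, there are at least $2^{-m-2}c$ channels where $F(y_j)$ is at least $|\Pi y_j|$ at position $u$, and zero at the other positions.*

*Proof.* In each channel, the $mK$ normalized preactivations have a covariance $\Sigma$ with $\|\Sigma-I\|_F=O(K\alpha)=o(1)$. Statement 2 follows from Hoeffding's inequality, because $2^{1-m}\,\mathbb P(g\ge1)>0.3\cdot2^{-m}$.

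For statement 1, suppose first that $\Sigma=I$. The events $i\in Z_j$ are then independent, each with probability $2^{-m}$. For a fixed family $(H_j)$, Chernoff's bound shows that the failure probability is at most $2^Ke^{-Kc/C}$.

We now count the possible families. The matrix of all the rows has size $mK\times c$ and rank at most $D$. So it is a product of two matrices with at most $2Dc$ entries in total. The family $(H_j)$ is determined by the signs of $2mKc$ quadratic polynomials in these entries.

By Warren's theorem (Warren, 1968; Pollack and Roy, 1993), $M$ polynomials of degree at most $k$ in $\nu\le M$ variables have at most $(8ekM/\nu)^\nu$ sign patterns. So there are at most $e^{CcL\log c}$ families. As $L\log c=o(K)$, the total failure probability is at most $e^{-Kc/C}$.

For general $\Sigma$, the likelihood ratio of one channel with respect to the case $\Sigma=I$ has second moment $\det(I-(\Sigma-I)^2)^{-1/2}\le2$. By Cauchy–Schwarz, the failure probability is at most $2^{c/2}e^{-Kc/(2C)}=o(1)$. ∎

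### A.3 Many errors cannot all stay small

Consider a sequence of pairs of states $(Y_a,Y'_a)_{a\le E}$. Let $V_a\subset\mathbb R^c$ be spanned by the constant vector, the rows of $Y_b$ for $b<a$, and the rows of $Y'_b$ for $b\le a$. Let $V_a^m$ be the space of states whose rows lie in $V_a$. The *innovation* of the $a$-th pair is $\mathrm{dist}(Y_a,V_a^m)$. It is at most $|Y_a-Y'_a|$.

**Lemma A.5.** *Fix $\beta\in(0,1/10)$ and $A\ge1$. There are $\xi_*>0$ and $C$ with the following property. Fix $E\le L^2$ pairs with $1/(2A)\le|\Pi Y_a|\le3$, whose innovations are all at least $\xi\ge e^{-L}$. Let $T$ be a composition of $k\le L$ independent layers. Then the probability that the orbits of the $Y_a$ are regular and*
$$|T(Y_a)-T(Y'_a)|<\min\big(\xi_*,\ \xi(\sqrt\chi\,e^{-\beta})^k\big)\quad\text{for all }a$$
*is at most $e^{-Ec/C}$.*

No regularity is required of the orbits of the $Y'_a$.

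*Proof.* **Constants.** Choose $\beta'>0$ with $\sqrt{1/2-5\beta'}-\beta'\ge e^{-\beta}/\sqrt2$. Choose $H$ so large that a standard normal $\zeta$ satisfies
$$\mathbb P(|\zeta|>H)\le\beta',\qquad \inf_{v\in\mathbb R}\mathbb E\big[\min((\zeta-v)^2,H^2);\ |\zeta|\le H\big]\ge1-\beta' .$$
Such an $H$ exists. For $|v|\le H/2$, restrict to $|\zeta|\le H/2$ and use symmetry. For $|v|>H/2$, restrict to $|\zeta|\le H/4$.

Along a regular orbit of $Y_a$, each preactivation $z$ satisfies
$$|\sigma(z)|\le8,\qquad \#\{(u,i):z(u,i)>z_*\}\ge(\tfrac12-\beta')N,\tag{4}$$
where $z_*=\beta'\gamma/(4A)$. Set
$$\xi_*=\frac{z_*}{2H\gamma},\qquad \xi_0=\min(\xi,\xi_*),\qquad \xi_t=\min(\xi_*,\sqrt\chi\,e^{-\beta}\xi_{t-1}).$$
Note that $\sqrt\chi\,e^{-\beta}>1$.

Say that pair $a$ *dies* at layer $t$ if its innovation is at least $\xi_{t-1}$ before this layer, (4) holds at this layer, and its innovation is less than $\xi_t$ afterwards. On the event of the lemma, every pair dies at some layer.

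**One pair and one layer.** Condition on the earlier layers, and on the projections of the filters $g_i$ on the current space $V_a^m$. This space is invariant under shifts and under $\Pi$. So the conditioning determines the images of $Y'_a$ and of all earlier pairs. It therefore determines the next subspace $V_a^+$. It also determines whether the earlier pairs die at this layer.

Suppose that the current innovation is at least $\xi_{t-1}$, and put $s=\gamma\xi_{t-1}$. The component of $Y_a$ orthogonal to $V_a^m$ meets fresh randomness. Splitting this Gaussian contribution into two independent parts, we can write
$$z=b+s\zeta .$$
Here $\zeta$ is independent of $b$, has standard normal entries, and is independent across channels. Condition also on $b$, and let $\Gamma=\{(u,i):b(u,i)\ge Hs\}$.

If $z(u,i)>z_*$ and $|\zeta(u,i)|\le H$, then $(u,i)\in\Gamma$. By Hoeffding's inequality, at most $2\beta'N$ entries have $|\zeta|>H$, except with probability $e^{-c/C}$. So if $\#\Gamma<(\frac12-3\beta')N$, then (4) has probability at most $e^{-c/C}$.

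Suppose instead that $\#\Gamma\ge(\frac12-3\beta')N$. On $\Gamma$, we have $\sigma(z)=b+s\zeta$ wherever $|\zeta|\le H$. For a fixed state $v$, the choice of $H$ and Hoeffding's inequality give
$$|\sigma(z)-v|^2\ge(\tfrac12-5\beta')s^2,$$
except with probability $e^{-c/C}$.

Under (4), the projection of $\sigma(z)$ on $(V_a^+)^m$ lies in the ball of radius $8$. This ball has a $\beta's$-net with at most $e^{CEL}$ points, and $EL=o(c)$. Hence, except with probability $e^{-c/C}$, (4) implies that the new innovation is at least
$$s\big(\sqrt{1/2-5\beta'}-\beta'\big)\ge\sqrt\chi\,e^{-\beta}\xi_{t-1}.$$
So a pair dies at a given layer with conditional probability at most $e^{-c/C}$.

**All pairs.** The spaces $V_a$ increase with $a$. The conditionings above are therefore nested, when ordered first by layer and then by pair. Summing over the layers at which the pairs die gives the bound $(Le^{-c/C})^E$, and $\log L=o(c)$. ∎

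### A.4 The output locates a hidden segment

A *segment* is an affine map $y$ from $[0,1]$ to the states. Its *slope* is $y(1)-y(0)$, and its *tests* are the states $y(j/K)$, $1\le j\le K$. It is *$A$-admissible with support $\mathcal A$* if:

- $\mathcal A$ is balanced, and $y$ takes values in $\mathbb R^{\mathcal A}$;
- every test satisfies $1/A\le|\Pi y(j/K)|\le2$;
- the $mK$ shifts of the tests have pairwise $1-\mathrm{corr}\ge c^{-4}$.

**Proposition A.6.** *Fix $0<\beta\le2^{-m-4}$ and $A\ge1$. There is $\varepsilon_1>0$ with the following property. Fix an $A$-admissible segment $y$ with support $\mathcal A$, and let $T$ be the composition of layers $\ell+1,\dots,L$. Put*
$$\varrho=\chi^{-(L-\ell)/2}e^{4\beta L}.$$
*With probability $1-o(1)$, there is a list of at most $8^c$ linear subspaces, of dimension at most $9\beta N$, for which the following holds. Let $y'$ be any segment in $\mathbb R^{\mathcal A}$ whose endpoints are within $e^{-\beta L}$ of those of $y$, and such that*
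$$|T(y'(j/K))-T(y(j/K))|\le2\varepsilon_1\quad\text{for at least }K/2\text{ indices }j .$$
*Then the slope of $y'$ is within $\varrho$ of a subspace in the list.*

*Proof.* If $\varrho\ge1$, the line through the slope of $y$ suffices. Otherwise put
$$k=k_0+1,\qquad \ell'=\ell+k,\qquad r=\varrho\,e^{-2\beta L}.$$
Then $\ell'<L$ and $r=o(1)$. Take $\xi_*$ from Lemma A.5, and set $\varepsilon_1=\xi_*/4$.

**Step 1: a net of candidates.** With probability $1-o(1)$, every convolution has operator norm at most $C$, and the orbits of the shifted tests of $y$ are regular. We work on this event.

Consider the set of segments in $\mathbb R^{\mathcal A}$ whose endpoints are within $e^{-\beta L}$ of those of $y$. Fix a net of this set with mesh $e^{-C_1L}$, and call its points *candidates*. There are at most $e^{C_2NL}$ of them. Say that a candidate $y'$ *passes* test $j$ if
$$|T(y'(j/K))-T(y(j/K))|<\xi_* .$$
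For $C_1$ large, every segment as in the statement is within $o(\varrho)$ of a candidate that passes $K/2$ tests. It suffices to treat such candidates.

**Step 2: the first $k$ layers act linearly.** With probability $1-o(1)$, all the $KkN\le c^2$ preactivations of the tests of $y$ in layers $\ell+1,\dots,\ell'$ exceed $c^{-3}$ in absolute value. Since $\sqrt N\,C^ke^{-\beta L}=o(c^{-3})$, every candidate has the same activation patterns as $y$ in these layers.

Let $Y_j$ and $Y'_j$ be the images at layer $\ell'$ of the $j$-th tests of $y$ and $y'$. They have the same support, their entries differ by $o(1)$, and
$$Y'_j-Y_j=J_j\Delta_j,\qquad \Delta_j=y'(j/K)-y(j/K).$$
The matrix $J_j$ does not depend on the candidate.

Apply Lemma A.3 to the $k$ factors of $J_j$, with $\tau=e^{-\beta L/k}$. On regular orbits all the supports are balanced. So the expectation of $\mathrm{def}(J_j,e^{-\beta L})$, restricted to regular orbits, is at most
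$$Ck\big(\alpha N+1+Nk\log c/L\big)=o(N),$$
because $\log^3c=o(L)$. By Markov's inequality, with probability $1-o(1)$,
$$\mathrm{def}(J_j,e^{-\beta L})\le\beta N\quad\text{for all but }K/10\text{ indices }j.\tag{5}$$

**Step 3: most passed tests are resolved.** Say that test $j$ is *resolved* for $y'$ if there is an $m\times m$ matrix $\mathsf B$, acting on positions, such that all entries of $Y_j-\mathsf BY'_j$ are at most $2r$ in absolute value outside a set of at most $2\beta c$ channels.

Let $E=\lceil C_3L\rceil$, with $C_3$ chosen below, and let $D=2mE+1$. By Lemma A.2, the shifted tests have pairwise $|\mathrm{corr}|\le C\alpha$ at layer $\ell'-1$. So Lemma A.4 applies to layer $\ell'$, and we assume its conclusions. Put
$$\xi=r\,(\beta2^{-m-1}/m)^{1/2}.$$

Suppose that a candidate passes more than $K/10$ unresolved tests. We claim that $E$ of these tests can be ordered so that the pairs $(Y_j,Y'_j)$ all have innovation at least $\xi$.

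Choose them greedily. Let $V$ be spanned by the constant vector and the rows of the pairs already chosen, so that $\dim V\le D$. If no choice is possible, then every unresolved passed test can be written as
$$Y_j=\mathsf B_jY'_j+v_j+e_j,\qquad v_j\in V^m,\quad |e_j|<\xi .$$
Fewer than $N\xi^2/r^2=\beta2^{-m-1}c$ channels of $e_j$ contain an entry of size at least $r$. Both $Y_j$ and $Y'_j$ vanish on the channels of $Z_j$, so $v_j=-e_j$ there. Hence $\#(H_j\cap Z_j)<\beta2^{-m-1}c$.

Apply Lemma A.4(1), with $v_j=0$ for the other indices. At least one of the unresolved passed tests has $\#H_j<\beta c$. That test is resolved, which is a contradiction. This proves the claim.

Now condition on the layers up to $\ell'$. We have $\xi\ge e^{-L}$ and
$$\xi(\sqrt\chi\,e^{-\beta})^{L-\ell'}\ge e^{\beta L}\chi^{-k/2}/C\ge\xi_* .$$
Apply Lemma A.5 to each candidate and to each sequence of $E$ tests with innovations at least $\xi$. The probability that the orbits are regular and some candidate passes all the tests of such a sequence is at most
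$$e^{C_2NL}\,K^E\,e^{-Ec/C}.$$
This is $o(1)$ for $C_3$ large. So, with probability $1-o(1)$, every candidate passes at most $K/10$ unresolved tests.

**Step 4: two resolved tests locate the slope.** A candidate that passes $K/2$ tests now has two resolved tests $j\ne j'$ satisfying (5). Consider test $j$. Let $\mathsf B$ be its matrix, and let $I$ be its exceptional set of channels.

Since $2\beta<2^{-m-2}$, Lemma A.4(2) gives, for each $u$, a channel outside $I$ on which $Y_j$ is supported at $u$, with value at least $1/(2A)$. On this channel $Y'_j$ has the same support and the same value up to $o(1)$. Hence $\mathsf B$ is the identity up to $o(1)$.

It follows that $Y'_j-\mathsf B^{-1}Y_j=O(r)$ outside $I$. So $J_j\Delta_j$ is within $Cr$ of the subspace
$$\{\mathsf B'Y_j:\ \mathsf B'\in\mathbb R^{m\times m}\}+\{\text{states supported on the channels of }I\}.$$
This subspace has dimension at most $3\beta N$, and it depends only on $j$ and $I$.

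Compose $J_j$ with the projection orthogonal to this subspace. By (5), the composition has at most $4\beta N$ singular values below $e^{-\beta L}$. So $\Delta_j$ is within $Cre^{\beta L}$ of a subspace of dimension at most $4\beta N$, which again depends only on $j$ and $I$. The same holds for $j'$.

Finally, the slope of $y'$ is the slope of $y$ plus $K(\Delta_j-\Delta_{j'})/(j-j')$. We have $CKre^{\beta L}=o(\varrho)$, and there are at most $K^24^c\le8^c$ choices of the two tests and their exceptional sets. ∎

### A.5 Proof of Theorem 4.1

Fix a large integer $Q$, and put $\beta=Q^{-2}\le2^{-m-4}$. In this section the constants in $O(\cdot)$ are absolute. Fix a layer $\ell\ge L/Q$.

**Windows.** Identify the periodic images with $[-1,1]^d$, and let $e$ be the first coordinate vector. Call $X$ *tame* if
$$\|X\|_\infty\le1-\tfrac1A,\qquad |\Pi X|\ge\tfrac1A,\qquad \mathrm{dist}(\Pi e,\mathbb R\Pi X)\ge\tfrac1A,$$
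and $1-\mathrm{corr}(X,S_uX)\ge1/A$ for all $u\neq0$. Since $d\ge3$, the set of $X$ that are tame for no $A$ lies in a finite union of proper subspaces and the boundary of the cube. Choose $A$ so that a uniform $X$ is tame with probability at least $1-\beta$.

For small constants $\kappa'\ll\kappa$, chosen below, set
$$\omega=\mathbb P(|g|\le\kappa'/N),\qquad n'=\lceil2Q/\omega\rceil,\qquad \mathsf h=\kappa\chi^{-\ell/2}/N .$$
Draw independent uniform images $X_1,\dots,X_{n'}$, independent of $\theta$. The $a$-th *window* is
$$x_a(s)=X_a+s\mathsf he,\qquad -1\le s\le1 .$$
It gives two curves of states, $y_{a,\pm}(t)=h_\ell\big(x_a(\pm\frac{1+t}2)\big)$ for $t\in[0,1]$.

Let $\mathcal E$ be the following event:

- the orbits of the $X_a$, of the inputs with $t\in\{0,1/K,\dots,1\}$, and of their shifts are regular through layer $\ell$;
- $1-\mathrm{corr}(X_a,X_b)\ge c^{-10}$ for all $a\ne b$.

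A given pair violates the second condition with probability at most $Cc^{-5}$, and $n'\le Cc$. So $\mathbb P(\mathcal E)=1-o(1)$. In the conditional estimates below, we use regularity only for layers already revealed.

**Sites.** Fix a channel $i$ of layer $\ell-1$. Let $\zeta_a(s)$ be the preactivation of neuron $(0,i)$ of this layer at the input $x_a(s)$. Call $a$ a *site* of $i$ if
$$|\zeta_a(0)|\le t_a:=\gamma\,|\Pi h_{\ell-2}(X_a)|\,\kappa'/N .$$
Given the samples and the first $\ell-2$ layers, this has probability exactly $\omega$. A site is *clean* if:

- $X_a$ is tame;
- no other neuron of layers $1,\dots,\ell$ changes sign on the window;
- the function $\zeta_a$, which is then affine, has slope $|\zeta_a'|>2t_a$.

At a clean site, $\zeta_a$ changes sign inside $(-\frac12,\frac12)$. So a sample is a clean site of at most one channel. Let $\mathcal A_a$ be the support of $h_\ell(X_a)$.

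**Lemma A.7.** *The constants $\kappa,\kappa'$ can be chosen, depending only on $Q,p,c_0$, so that the following holds with probability $1-O(1/Q)$ for each $i$. Channel $i$ has at least $Q$ sites, all of them are clean, and the supports $\mathcal A_a$ of the first $Q$ sites cover all but $N/Q$ entries.*

*Proof.* By Lemma A.2(2), different samples have $|\mathrm{corr}|=o(1)$ at layers $\ell-2$ and $\ell-1$. So two samples are both sites with conditional probability at most $(1+o(1))\omega^2$. By Chebyshev's inequality, there are at least $Q$ sites except with probability $O(1/Q)$.

The sites are determined by the first $\ell-1$ layers. An entry of layer $\ell$ lies outside the first $Q$ supports with probability $2^{-Q}+o(1)$. Markov's inequality gives the covering property.

It remains to bound the probability that a tame site is not clean. Write $C_A$ for constants that do not depend on $\kappa,\kappa'$. By Lemma A.2(3), for $j\le \ell$, the angle at layer $j$ between the images of two of our points $x_a(s),x_a(s')$ is within a factor $C_A$ of
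$$\chi^{j/2}\,\mathsf h\,|s-s'| .\tag{6}$$
A fresh neuron takes different signs at two states with probability equal to their angle divided by $\pi$. We treat the neurons in four groups.

*Layers up to $\ell-2$, and the channels other than $i$ in layer $\ell-1$.* By (6), the expected number of these neurons with different signs at $s=\pm1$ is at most $C_A\kappa$. This remains true given that $a$ is a site. If there is no such neuron, induction over the layers shows that none of them changes sign on the window.

*The neuron $(0,i)$.* By (6), the centered slope of $h_{\ell-2}$ has a component of size at least $\kappa/(C_AN)$ orthogonal to $\Pi h_{\ell-2}(X_a)$. Given $\zeta_a(0)$, the slope $\zeta_a'$ is thus Gaussian with standard deviation at least $\kappa/(C_AN)$. So $|\zeta'_a|\le2t_a$ has probability at most $C_A\kappa'/\kappa$.

*The neurons $(u,i)$ with $u\ne0$.* The shifts of $h_{\ell-2}(X_a)$ have pairwise $|\mathrm{corr}|=o(1)$. Given $\zeta_a(0)$, the value of such a neuron at $s=0$ has standard deviation at least $1/C_A$. Its slope has root mean square at most $C_A/N$, by Lemma A.1(1). So it changes sign with probability $o(1)$.

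*Layer $\ell$.* The curve $h_{\ell-1}(x_a(s))$ is now a broken line with three vertices, and each of its entries is monotone. By Lemma A.1(1), it has diameter at most $C_A\kappa/N$. Comparing signs at the three vertices, we see that some neuron of layer $\ell$ changes sign with probability at most $C_A\kappa$.

So, up to an event of probability $o(1)$, the expected number of sites that are not clean is at most
$$n'\omega\big(\beta+C_A\kappa+C_A\kappa'/\kappa+o(1)\big).$$
This is $O(1/Q)$ if we choose first $\kappa$ and then $\kappa'$ small enough. ∎

On $\mathcal E$, the curves $y_{a,\pm}$ of a clean site are $2A$-admissible segments with support $\mathcal A_a$. This follows from Lemmas A.1 and A.2 and from (6). Their endpoints have norm at most $4$.

Define the $i$-th *column* of layer $\ell$ as the state $W(u,i')=w_{\ell,i'}(-u,i)$. The only kink on the window comes from neuron $(0,i)$ of layer $\ell-1$. Hence
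$$\mathrm{slope}(y_{a,+})+\mathrm{slope}(y_{a,-})=\tfrac12|\zeta'_a|\,\mathbf 1_{\mathcal A_a}W,\qquad |\zeta_a'|\ge c^{-2}.\tag{7}$$

**Good columns.** Take $\varepsilon_1$ from Proposition A.6, for the parameters $\beta$ and $2A$.

For each layer $t\ge 2$, append to the message the means of the $c$ vectors $g_{t,i'}$, clipped to $[-1,1]$ and rounded to precision $e^{-L}$. This adds at most $2cL$ bits per layer. We regard the enlarged message $\mathsf M$ as a function of the Gaussian variables $G=(G_1,\dots,G_L)$ of Definition 3.2. Let $\mathcal S$ be the event that $\mathrm{err}_2\le\varepsilon_0$ and that no mean is clipped. Then $\mathbb P(\mathcal S)\ge1/4$.

Call a tame sample *corrupted* if, on one of its two curves, more than $K/4$ of the test inputs $x$ have $|\Phi(x)-R_\theta(x)|>\varepsilon_1$. Each test input is a fixed translate of $X_a$, and it lies in the cube when $X_a$ is tame. So, given $G\in\mathcal S$, a sample is corrupted with probability at most $8\varepsilon_0^2/\varepsilon_1^2$.

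Each sample is a clean site of at most one channel. Since $n'/c$ is bounded, we can choose $\varepsilon_0$, independently of $L$ and $c$, so that on $\mathcal S$ the expected fraction of channels with a corrupted clean site is at most $1/Q$.

Call the channel $i$ *good* if:

- $\mathcal S$, $\mathcal E$ and the conclusion of Lemma A.7 hold;
- its first $Q$ sites are not corrupted;
- the conclusion of Proposition A.6 holds for their $2Q$ segments.

These segments are independent of the layers after $\ell$, so the proposition applies to them. Let $\nu$ be the law conditioned on $\mathcal S$. On average over $i$,
$$\nu(i\text{ is good})\ge1-O(1/Q).\tag{8}$$

**Good columns lie in a small set.** Let $G_{\ell,i}\in\mathbb R^N$ be the $i$-th column of the uncentered variables $g_{\ell,i'}$. Fix the samples, the message $\mathsf M$, and the later layers $G_{>\ell}$. Let $\mathcal T$ be the set of values taken by $G_{\ell,i}$ over all $G$ that are compatible with these data and for which $i$ is good. We claim that its standard Gaussian measure satisfies
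$$\log_2\frac1{\mathcal N(\mathcal T)}\ge N\big(\lambda(L-\ell)-O(L/Q)\big).\tag{9}$$

Give each such $G$ a label. It consists of the indices of the first $Q$ sites, their supports, and, for each of the $4Q$ endpoints, a ball of diameter $e^{-\beta L}$ containing it, taken from a fixed cover of the ball of radius $4$. There are at most $e^{5Q\beta NL}$ labels.

Fix a label, and one network $G$ with this label. Let $G'$ be any other. The two networks share the later layers $T$ and the decoded function $\Phi$. On each segment, each of them is within $\varepsilon_1$ of $\Phi$ on at least $3K/4$ tests. So they are within $2\varepsilon_1$ of each other on at least $K/2$ tests.

Proposition A.6, applied to $G$, therefore locates all $2Q$ slopes of $G'$. By (7), each $\mathbf 1_{\mathcal A_a}W'$ is within $4c^2\varrho$ of one of $64^c$ subspaces of dimension at most $18\beta N$.

Partition the union of the $\mathcal A_a$ into subsets of the individual $\mathcal A_a$, and leave the remaining entries free. This places $W'$ within $4Qc^2\varrho$ of one of $64^{cQ}$ subspaces of dimension at most
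$$18Q\beta N+N/Q=19N/Q .$$
The message gives the filter means to precision $e^{-L}$. So $G'_{\ell,i}$ is within Euclidean distance $\varrho'=\varrho\,e^{\beta L}$ of one of $64^{cQ}$ affine subspaces of this dimension.

The $\varrho'$-neighbourhood of an affine subspace of codimension $k$ has Gaussian measure at most $(\varrho')^k$. Summing over subspaces and labels proves (9). When $\varrho'\ge1$, (9) is trivial.

**Adding up.** Write $\mathrm{KL}$ for relative entropy in bits, and let
$$I_\ell=\mathbb E_\nu\,\mathrm{KL}\big(\nu(G_\ell\mid G_{>\ell},\mathsf M)\,\big\|\,\mathcal N\big).$$
The reference measure is a product over the $c$ columns. So $I_\ell$ is at least the sum of the same quantities for the individual columns.

For probability measures $\mu,\mu'$ and a set $\mathcal T$, we have
$$\mathrm{KL}(\mu\|\mu')\ge\mu(\mathcal T)\log_2\frac1{\mu'(\mathcal T)}-1 .$$
The samples are independent of $G$ under $\nu$, so we may average over them. Then (8) and (9) give
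$$I_\ell\ge cN\big(\lambda(L-\ell)-O(L/Q)\big)\qquad(\ell\ge L/Q).\tag{10}$$

On the other hand, $\nu(G\mid\mathsf M)$ is the Gaussian law conditioned on $\mathcal S$ and on the value of $\mathsf M$. By the chain rule,
$$\sum_{\ell=1}^LI_\ell=H_\nu(\mathsf M)+\log_2\frac1{\mathbb P(\mathcal S)}\le B+2cL^2+2 .$$
All the $I_\ell$ are nonnegative. Summing (10), we obtain
$$B\ge cNL^2\big(\lambda/2-O(1/Q)\big).$$
Since $P\le cNL$, the first claim follows for $Q$ large.

Suppose now that the scheme is layerwise. Under $\mathbb P$, the law of $G_\ell$ given $(G_{>\ell},\mathsf M)$ is the Gaussian law conditioned on the part $\mathsf M_\ell$ of the message that belongs to layer $\ell$. Since $\mathrm{KL}(\nu\|\mathbb P)\le2$,
$$I_\ell\le2+\mathbb E_\nu\log_2\frac1{\mathbb P(\mathsf M_\ell)}\le b_\ell\,cN+2cL+4 .$$
Together with (10), this proves the second claim. ∎

### A.6 Proof of Theorem 4.2

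We now allow arbitrary images, which we lift to $\mathbb Z^2$. By translation equivariance, it suffices to bound the output at the origin. This output depends on at most $c_0(pL)^2$ input entries.

With probability $1-o(1)$, every layer of $\theta$ and of $\theta'$ has $\ell^\infty$ operator norm at most $c$. So, at the cost of an error $2c^{-L}$, we may restrict the input to a grid of mesh $c^{-2L}$. This grid has at most $e^{CL^3\log c}$ points.

Let $h^{(j)}_t$ be the state at layer $t$ when only the first $j$ layers are quantized. Let $\|\cdot\|_*$ be the maximum, over the positions that influence the output, of the root mean square over channels.

We use Bernstein's inequality with relative accuracy $1/(CL)$. Each use fails with probability at most $Ce^{-c/(CL^2)}$. Since $L^3\log c=o(c/L^2)$, the two estimates below hold simultaneously for all grid points, positions and indices, with probability $1-o(1)$.

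**Distances.** For $t\ge j$, causality makes $h^{(j)}_t$ and $h^{(j-1)}_t$ independent of layer $t+1$. So (3), applied to each pair of patches, gives
$$\|h^{(j)}_{t+1}-h^{(j-1)}_{t+1}\|_*\le(1+1/L)\sqrt\chi\,\|h^{(j)}_t-h^{(j-1)}_t\|_* .\tag{11}$$

**Norms.** Let $a_v$ be the norm $|\cdot|$ of the centered patch of $h_t$ at position $v$, and let $s_t=\max_va_v$. A centered patch of $h_{t+1}$ has squared norm at most
$$\gamma^2\Big(\frac{\overline{a^2}}2-\frac{\bar a^{\,2}}{2\pi}\Big)+\frac{s_t^2}L ,$$
where the bars denote averages over the positions of the patch.

We have $\overline{a^2}\le s_t\bar a$, and the function $a\mapsto s_ta/2-a^2/(2\pi)$ increases on $[0,s_t]$. So the displayed quantity is at most $(1+1/L)s_t^2$. Also $s_0\le1$ and $\|h_{t+1}\|_*\le2s_t$. Hence $\|h_t\|_*\le4$ for all $t$.

**Conclusion.** Quantizing layer $j$ changes its output by
$$\|h^{(j)}_j-h^{(j-1)}_j\|_*\le N\eta_j\,\|h^{(j-1)}_{j-1}\|_* .$$
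We telescope over $j$ and use (11). By induction on $t$,
$$\|h_t^{(t)}-h_t\|_*\le5eN\sum_{j\le t}\eta_j\,\chi^{(t-j)/2}\le\frac{5eN}{c^2}\,S\le1 ,$$
so that $\|h^{(t)}_t\|_*\le5$ and the induction continues. Passing from $\|\cdot\|_*$ to $\|\cdot\|_\infty$ costs a factor $\sqrt c$, and $5eN\sqrt c\le c^2$. This proves the bound.

For He filters, (3) and (11) hold with $\chi=1$. The expected square of each output entry equals the mean square of its input patch, which gives the norm bound directly. The rest of the proof is unchanged. ∎
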